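# Faster dynamic programming algorithms for the local access telecommunication network expansion problem with piecewise concave costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flippo, Kolen, Koster and van de Leensel solved the local access telecommunication network expansion problem in $O(nB^2)$ time and $O(nB)$ space, where $n$ is the size of the tree and $B$ bounds the concentrator capacity. We give a deterministic exact algorithm with running time $O(\min\{nB^2,\,B^{3/2}\sqrt{QR}\})$ and working storage $O(n+\sqrt n\,B)$, assuming that each cost value can be obtained in constant time. Here $Q$ is the total number of concave pieces of the cost functions, and $R$ is the total demand plus the number of nodes. For fixed charge costs with a bounded number of concentrator types, the time is $O(nB^{3/2})$ if the average demand is bounded. A second algorithm permits arbitrary demands and concentrator costs. It lowers the exponent of $B$ on trees of any fixed height, provided that each cable cost has a bounded number of affine pieces. For polynomially bounded integer data, both algorithms can be combined with the recent subquadratic algorithms for $(\min,+)$-convolution. Finally, a reduction shows that the exponent $3/2$ corresponds exactly to quadratic time for a batched convolution problem.

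*Keywords:* Dynamic programming; Telecommunication networks; $(\min,+)$-convolution

## 1. Introduction

A local access network is a tree that links users to a switching center at its root. When demand outgrows the network, a planner can enlarge cables or install concentrators, which take traffic out of the tree. Finding the cheapest combination is the local access telecommunication network expansion problem (LATNEP).

Balakrishnan et al. [4] introduced the problem and attacked it by Lagrangian relaxation. Flippo et al. [9] proved that it can be solved in $O(nB^2)$ time and $O(nB)$ space for arbitrary decomposable costs. Their algorithm works from the bottom of the tree to the top.

A different line of work uses the left-to-right method of Johnson and Niemi [10]. As reported in [9], Cho and Shaw obtained an $O(n^2B)$ algorithm in this way for networks without existing cable capacity, but its extension to LATNEP is incorrect. Shaw et al. [11] treated a single-concentrator version in $O(n\delta B)$ time, where $\delta$, the largest existing cable capacity, may be of order $B$. Flippo et al. close by asking whether the two methods can be combined.

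The expensive steps in [9] are $(\min,+)$-convolutions of length $B+1$. An $O(N^\gamma)$ algorithm for convolutions of length $N$ therefore solves LATNEP in about $nB^\gamma$ steps. Alman and Vassilevska Williams [2] recently achieved $\gamma<2$ for polynomially bounded integers. For the closely related 3SUM problem the exponent has since dropped to $1.965$ [6] and $1.921$ [5]. We take $nB^\gamma$, with the best available $\gamma$, as the bound to beat.

In this paper we beat it in two situations. The first concerns arbitrary trees on which the cost functions have, on average, a bounded number of concave pieces. This covers the cost structures of Balakrishnan et al. and, for a bounded number of concentrator types, of Cho and Shaw. Let $\bar r$ be one plus the average demand. We solve LATNEP deterministically, for real costs, in
$$O\big(nB^{3/2}\sqrt{\bar r}\,\big)$$
time. This is polynomially below $nB^{1.92}$ when $\bar r\le B^{0.83}$. For polynomially bounded integer data, fast convolution gives $O(nB^{\gamma+\varepsilon}(\bar r/B)^{1-1/\gamma})$. Whatever the value of $\gamma>1$, this is a polynomial improvement as soon as $\bar r$ is polynomially smaller than $B$.

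The obstacle to such bounds is backfeed. A small subtree may receive any load up to $B$ from outside, so its table has full length. We show that this table nevertheless has few concave pieces. The other ingredients are known. Matrix searching [1] was applied to piecewise convex and concave costs by Eppstein [8], and to knapsack problems by Axiotis and Tzamos [3], among others. Charging a merge to its smaller side is standard in tree algorithms; see for instance Tamir [12].

The second situation allows arbitrary demands and concentrator costs, but requires cable costs with a bounded number of affine pieces. Here we combine the two methods mentioned above. On trees of fixed height $H$ the running time is $O(nB^{2-2^{1-H}}\log n)$. For step-function cable costs, a bounded Strahler number can replace the bounded height, at the price of a factor $n^2$ instead of $n\log n$. For polynomially bounded integer data, fast convolution makes these exponents strictly smaller than $\gamma$.

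We do not improve the exponent $\gamma$ for unrestricted instances. We show that an algorithm for such instances solves a batched convolution problem with the same exponent.

Section 2 states the problem. Section 3 defines the subproblems and derives their properties. Sections 4 and 5 contain the two algorithms, Section 6 contains the reduction, and Section 7 concludes.

## 2. Problem description

The tree $\mathcal T$ has nodes $0,\dots,n$ and root $0$. Edge $v$ joins node $v\ge1$ to its parent, and $T_v$ is the subtree rooted at $v$. Node $v$ has a demand $r_v\in\{0,\dots,B\}$. A *table* is a function $\{0,\dots,B\}\to\mathbb R\cup\{\infty\}$. Each node $v$ has a cost table $K_v$, and each edge $e$ has a cost table $L_e$. Both are taken to be $\infty$ beyond $B$.

A *plan* partitions the nodes into connected *regions* and selects one *center* in each region. Node $0$ must be a center. The load $k_v$ of a center is the demand of its region, and other nodes have load $0$. An edge $e$ inside a region has as its load $\ell_e$ the demand of the nodes of that region which it separates from the center. Other edges have load $0$. LATNEP asks for a plan minimizing
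$$\sum_v K_v(k_v)+\sum_e L_e(\ell_e).$$
This is formulation (1)–(8) of [9].

We count arithmetic operations and comparisons, and assume that a cost value is available in constant time. Otherwise the time and space for tabulating the costs must be added, as in [9].

A *piece* of a table is an interval of integers on which the table is identically $\infty$, or is finite and concave. Single points are pieces. A common piece of several tables is also a piece of their sum and of their pointwise minimum.

For each cost table, fix a partition of $\{0,\dots,B\}$ into pieces. Call $b$ a *breakpoint* of the table if $b-1$ is the last point of one of these pieces. In particular, $B+1$ is a breakpoint. Let $q_v$ be the number of pieces of $K_v$ and $L_v$ together (of $K_0$ alone if $v=0$), and put
$$Q=\sum_v q_v,\qquad R=\sum_v(r_v+1),\qquad \bar r=R/(n+1).$$

A fixed charge cable cost vanishes up to the existing capacity and is affine above it, so it has at most two pieces. A concentrator cost that is concave on positive loads, as in [4], also has at most two. With $m$ capacitated concentrator types, each with a fixed and a variable cost, $K_v$ is a minimum of affine functions between consecutive capacities. It then has at most $m+2$ pieces.

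We call $\gamma\in(1,2]$ *admissible* if the $(\min,+)$-convolution of two sequences of $N$ integers of absolute value $N^{O(1)}$ can be computed in $O(N^\gamma)$ time, possibly with bounded error probability. Infinite entries can be represented by large integers. By [2], some $\gamma<2$ is admissible.

An instance is *polynomially bounded* if its finite costs are integers, and their absolute values and $n$ are $B^{O(1)}$. When the convolution algorithm is randomized, we repeat each call $O(\log B)$ times and take the majority. The results that use it then hold with high probability.

## 3. Parametrizations for LATNEP

The two families of subproblems below are those of [9], with two changes. We allow the children of a node to be combined in any order, and we treat incoming load as a free parameter.

### 3.1. Defining bundles

The *atoms* at a node $v$ are the node $v$ itself and, for each child $u$, the *branch* consisting of edge $u$ and $T_u$. A *bundle* at $v$ is a nonempty union of atoms at $v$. Thus a bundle at $v$ need not contain $v$, and the union of all atoms at $v$ is $T_v$.

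We build $T_v$ by *merging* its atoms two at a time along a balanced binary tree. Over all nodes there are $n$ merges. For a bundle $X$, let $|X|$ be its number of nodes, and let $Q_X$ and $R_X$ be the sums of $q_u$ and $r_u+1$ over its nodes $u$.

### 3.2. Defining subproblems on bundles

Let $X$ be a bundle at $v$. A *partial plan* partitions the nodes of $X\cup\{v\}$ into regions, and selects a center in each region not containing $v$. It is of one of two kinds:

- It is *closed* if the region of $v$ also has a center, which must belong to $X$.
- It is *open* if that region has no center. Its demand is then routed to $v$.

If $0\in X$, node $0$ must be a center. Only demands and costs belonging to $X$ are counted.

Let $h_X(x)$ be the least cost of an open partial plan in which the region of $v$ has demand $x$. Let $g_X(s)$ be the least cost of a closed partial plan when an extra demand $s$ is placed at $v$. The optimal value of LATNEP is $g_{\mathcal T}(0)$.

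### 3.3. Relations between subproblems

For tables $a$ and $b$, define the tables
$$(a\oplus b)(t)=\min_{0\le x\le t}\{a(x)+b(t-x)\},\qquad (a\ominus b)(s)=\min_{0\le x\le B-s}\{a(s+x)+b(x)\}.$$
The operation $\oplus$ is commutative and associative. If $\check a(j)=a(B-j)$, then $(a\ominus b)(s)=(\check a\oplus b)(B-s)$. Reversal preserves the number of pieces, so we refer to both operations as convolutions.

**Proposition 3.1.**

(i) *If $X$ is the node $v$, then $g_X(s)=K_v(s+r_v)$. Moreover $h_X(x)=K_v(0)$ if $x=r_v$ and $v\ne0$, and $h_X(x)=\infty$ otherwise.*

(ii) *If $X$ is the branch of $u$ and $Y=T_u$, then $g_X=L_u+g_Y$ and*
$$h_X(x)=L_u(x)+h_Y(x)\quad(x\ge1),\qquad h_X(0)=L_u(0)+\min\{h_Y(0),g_Y(0)\}.$$

(iii) *If $Z$ is obtained by merging $X$ and $Y$, then*
$$h_Z=h_X\oplus h_Y,\qquad g_Z=\min\{g_X\ominus h_Y,\ g_Y\ominus h_X\}.$$

**Proof.** Part (i) restates the definitions.

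For (ii), let $v$ be the parent of $u$. In a closed partial plan the center of $v$ lies in $T_u$, so the extra demand crosses edge $u$. In an open one, either $u$ is in the region of $v$ and edge $u$ carries the demand of that region, or edge $u$ has load $0$ and $T_u$ has a closed partial plan without extra demand.

For (iii), partial plans of $Z$ correspond to pairs of partial plans of $X$ and $Y$ of which at most one is closed. If both are open, their demands add. If one is closed, the demand of the open one is added to its extra demand. $\square$

### 3.4. The cost of a merge

Let $\beta_X$ be the number of distinct breakpoints of the cost tables in $X$. A bundle containing edge $u$ also contains node $u$, so $1\le\beta_X\le Q_X$. With each of these breakpoints $b$ we associate the *window* $\{b-R_X+1,\dots,b\}$.

**Proposition 3.2.** *Every interval of $\{0,\dots,B\}$ that avoids all windows is a piece of $g_X$, and $h_X(x)=\infty$ for $x\ge R_X$. Consequently each of the two tables can be partitioned into at most $3\beta_XR_X$ pieces.*

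**Proof.** The total demand in $X$ is at most $R_X-1$, which proves the statement about $h_X$.

Let $X$ be a bundle at $v$, and fix a closed partial plan in which the region of $v$ has center $w$. The extra demand affects only $w$ and the path $P$ from $v$ to $w$. As a function of $s$, the cost of this plan is therefore
$$C+K_w(s+y_w)+\sum_{e\in P}L_e(s+y_e),\tag{1}$$
where $C$ and the offsets $y_w,y_e\in\{0,\dots,R_X-1\}$ do not depend on $s$.

Suppose that the interval $J$ avoids all windows. For each offset $y$, the interval $J+y$ contains no breakpoint. It thus lies within one piece of every cost table in $X$, or entirely beyond $B$. Hence $J$ is a piece of (1). This holds for every closed partial plan, so $J$ is a piece of their minimum $g_X$.

Finally, partition the domain of $g_X$ into at most $\beta_XR_X$ single points in the windows and at most $\beta_X+1$ remaining intervals. For $h_X$, at most $R_X+1$ pieces are needed. $\square$

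The next proposition is a variant of a result of Eppstein [8]. A real matrix $A$ is *Monge* if $A_{ij}+A_{i'j'}\le A_{ij'}+A_{i'j}$ whenever $i<i'$ and $j<j'$. We use the theorem of [1] that all row minima of such a matrix can be found in time linear in its number of rows plus columns.

**Proposition 3.3.** *Given tables $a,b$ and a piece $I$ of $b$, the values*
$$\min\{a(x)+b(t-x):\ t-x\in I\}\qquad(0\le t\le B)$$
*can be computed in $O(B\log(2|I|))$ time. If $b$ can be partitioned into $p$ pieces, then $a\oplus b$ can be computed in $O(\min\{pB\log 2B,\ p^{3/4}B^{5/4}\})$ time and $O(B)$ space.*

**Proof.** We may assume that $b$ is finite on $I$. Let $N$ be the power of two with $B<N\le2B$. Starting from $\{0,\dots,N-1\}^2$, recursively quarter every square that meets the band $\{(t,x):t-x\in I\}$ without being contained in it. Keep the squares contained in the band.

A square is quartered only if $t-x$ equals an endpoint of $I$ somewhere in it. Hence $O(N/2^j)$ squares of side $2^j$ are generated. A kept square has side at most $|I|$, so the sides of the kept squares sum to $O(B\log(2|I|))$.

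In a kept square, discard indices above $B$ and columns with $a(x)=\infty$. For $t<t'$ and $x<x'$, concavity gives
$$b(t-x)+b(t'-x')\ge b(t-x')+b(t'-x).$$
The matrix $a(x)+b(t-x)$ is therefore Monge once its columns are reversed. Applying [1] to every kept square proves the first claim.

Subintervals of pieces are pieces, so a greedy scan finds a smallest partition of $b$ in $O(B)$ time. We process its pieces one at a time. The stated bounds follow because $\log(2|I|)=O(|I|^{1/4})$ and, by Hölder's inequality, $\sum_I|I|^{1/4}\le p^{3/4}(B+1)^{1/4}$. $\square$

**Proposition 3.4.** *Give the nodes positive weights $\mu_v$ with sum $M$, and let the weight of a bundle be the sum over its nodes. For each merge, let $\mu^*$ be the smaller of the two weights. For every fixed $\alpha>1$,*
$$\sum_{\text{merges}}\min\{1,(\mu^*)^\alpha\}=O(M).$$
*If all $\mu_v\ge1/B$, the same sum with $\alpha=1$ is $O(M\log2B)$.*

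**Proof.** Fix $\theta>0$ and call a merge heavy if $\mu^*\ge\theta$. A bundle of weight below $\theta$ is built without heavy merges. By induction on the construction, a bundle of weight at least $\theta$ that is built with $t$ heavy merges has weight at least $(t+1)\theta$. Hence at most $M/\theta$ merges are heavy.

Merges with $\mu^*\ge1$ thus contribute at most $M$. Those with $2^{-j-1}\le\mu^*<2^{-j}$ contribute at most $2^{j+1-\alpha j}M$. Sum over $j\ge0$. In the second case only $O(\log2B)$ values of $j$ occur. $\square$

## 4. An $O(B^{3/2}\sqrt{QR})$ dynamic programming algorithm for LATNEP

The algorithm detects the pieces of its own tables, so it needs no description of the pieces of the costs.

**DYNAMIC PROGRAMMING ALGORITHM WITH CONCAVE PIECES**

```
forall nodes v, children before parents, do begin
    compute g and h for the atoms at v by Proposition 3.1(i),(ii);
    forall merges at v, from the atoms upwards, do begin
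        forall three convolutions in Proposition 3.1(iii) do begin
            partition both arguments greedily into pieces;
            apply Proposition 3.3, with b the argument with fewer pieces
        end;
        form g and h for the merged bundle
    end
end;
optimal value: g(0) for the whole tree
```

**Theorem 4.1.** *For arbitrary costs, an optimal plan can be found deterministically with $O(n+\sqrt n\,B)$ working storage, in a time that satisfies all of the following bounds.*

(i) *For every $\lambda>0$, the time is*
$$O\Big(\sum_v\min\big\{B^2,\ B^{3/2}\big(\lambda q_v+(r_v+1)/\lambda\big)\big\}\Big).$$
*In particular, it is $O(\min\{nB^2,\ B^{3/2}\sqrt{QR}\})$.*

(ii) *If the instance has $\beta$ distinct breakpoints altogether, the time is $O(\beta RB\log^2 2B)$.*

**Proof.** Correctness follows from Proposition 3.1. All work outside the applications of Proposition 3.3 takes $O(nB)$ time. This is within both bounds, since $\lambda q_v+(r_v+1)/\lambda\ge2$ and $R>n$.

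For (i), choose the weights
$$\mu_v=\min\big\{1,\ \big(\lambda q_v+(r_v+1)/\lambda\big)/\sqrt B\big\}.$$
Consider a merge whose lighter bundle $X$ has weight $\mu^*$. If $\mu^*<1$, no weight in $X$ is truncated, and so
$$Q_X\le\mu^*\sqrt B/\lambda,\qquad R_X\le\mu^*\lambda\sqrt B.$$
By Proposition 3.2, both tables of $X$ then have at most $3B(\mu^*)^2$ pieces. In every case they have at most $B+1$ pieces.

Each of the three convolutions has a table of $X$ as an argument. By Proposition 3.3, the merge takes $O(B^2\min\{1,(\mu^*)^{3/2}\})$ time. Proposition 3.4 bounds the total by $O(B^2\sum_v\mu_v)$, which is the first bound in (i). The second follows by taking $\lambda=\sqrt{R/Q}$.

For (ii), take $\mu_v=\beta(r_v+1)/B$. The tables of the lighter bundle have $O(B\min\{1,\mu^*\})$ pieces. A merge therefore takes $O(B^2\min\{1,\mu^*\}\log2B)$ time, and Proposition 3.4 applies with $\alpha=1$.

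To recover a plan within the storage bound we use standard checkpointing. The steps of Proposition 3.1 form a tree with $O(n)$ vertices, each with at most two children. Working upwards, cut off a cluster whenever at least $\sqrt n$ vertices have accumulated. This gives $O(\sqrt n)$ connected clusters of size $O(\sqrt n)$.

Evaluate the clusters from the bottom up, retaining only the tables at their tops. Then visit them from the top down. In each cluster, recompute the tables and trace the optimal choices, using an $O(B)$ scan per step. Every table is computed at most twice, and $O(\sqrt n)$ tables are stored at any time. $\square$

For fixed charge cable costs and $m$ concentrator types, part (i) gives $O(nB^{3/2}\sqrt{m\bar r})$. For concave concentrator costs the factor $m$ disappears. If concentrators are moreover uncapacitated, so that $B$ is the total demand, the bound is $O(\sqrt n\,B^2+nB^{3/2})$ for all demands. Part (ii) is useful when capacities come in a few standard sizes.

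**Theorem 4.2.** *Let $\gamma$ be admissible and let $\varepsilon>0$. Polynomially bounded instances of LATNEP can be solved in time*
$$O\big(B^{\gamma+\varepsilon}\min\{n,\ Q^{1/\gamma}(R/B)^{1-1/\gamma}\}\big).$$
*If $Q=O(n)$, this is $O(nB^{\gamma+\varepsilon}(\bar r/B)^{1-1/\gamma})$.*

**Proof.** We may assume $\varepsilon<1$. All finite table entries are integers of absolute value $B^{O(1)}$. A convolution involving a table of a bundle $X$ can be computed directly in $O(B^{\gamma+\varepsilon})$ time, including repetitions.

Alternatively, use Proposition 3.2 to cover the finite entries of that table by at most $Q_X$ intervals of length at most $\min\{R_X,B+1\}$ and at most $Q_X+1$ pieces. Each piece takes $O(B\log2B)$ time by Proposition 3.3. Pad each of the other intervals with $\infty$ to length
$$w=\max\{\min\{R_X,B+1\},\lceil B^{\varepsilon/2}\rceil\},$$
and convolve it with the $O(B/w)$ blocks of length $w$ of the other argument. The entries are polynomially bounded in $w$, so the fast algorithm applies. This alternative takes $O(B^{1+\varepsilon}Q_XR_X^{\gamma-1})$ time.

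Put $M=Q^{1/\gamma}(R/B)^{1-1/\gamma}$ and $\mu_v=M(q_v/Q+(r_v+1)/R)$. These weights sum to $2M$. For the lighter bundle $X$ of a merge,
$$Q_XR_X^{\gamma-1}\le QR^{\gamma-1}(\mu^*/M)^\gamma=B^{\gamma-1}(\mu^*)^\gamma.$$
Use the direct method if $\mu^*\ge1$ and the alternative otherwise. The merge then takes $O(B^{\gamma+\varepsilon}\min\{1,(\mu^*)^\gamma\})$ time. There are $n$ merges, so Proposition 3.4 gives the stated bound. The remaining $O(nB)$ work is absorbed, because $M\ge nB^{1/\gamma-1}$ and $\gamma+1/\gamma\ge2$. $\square$

## 5. A left-to-right algorithm for trees with little branching

In this section demands and concentrator costs are arbitrary. We assume that, for every edge $e$, the set $\{1,\dots,B\}$ is given as a union of at most $q$ disjoint *segments*, on each of which $L_e$ is affine or identically $\infty$. Let $\kappa_e\ge1$ bound the number of distinct slopes of $L_e$. For a branch $X$, let $\Pi_X$ be the largest product of the $\kappa_e$ along a downward path in $X$. Let $\Pi$ be the same quantity for $\mathcal T$.

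A leaf has *order* $0$. The order of any other node is the largest order of its children, increased by one if at least two children attain it. This is the Strahler number minus one. The branch of $u$ has the order of $u$.

Let $H$ be the height of $\mathcal T$ in edges, and let $d$ be the largest order of a branch. Then $d\le H-1$. Define
$$\tau_0=1,\qquad \tau_i=1+(1-1/\gamma)\tau_{i-1}.$$
Thus $\tau_i=\gamma-(\gamma-1)(1-1/\gamma)^i<\gamma$. For $\gamma=2$ this reads $\tau_i=2-2^{-i}$.

The left-to-right method computes $a\oplus h_X$ by passing the table $a$ through the atoms of $X$. In doing so it loses track of the load on an individual edge. If $a$ is finite only on a short interval, however, this load is still known approximately. That determines the relevant segment of the cable cost except near its ends, where we consult the table already computed from the bottom up.

**Proposition 5.1.** *Fix $q$ and $i$, and suppose that the convolutions of length $w\ge\sqrt B$ used below take $O(w^\gamma)$ time. Let $X$ be a branch of order at most $i$, and suppose that the $h$-tables of $X$ and of all branches within it are stored. For any table $a$, the table $a\oplus h_X$ can be computed in $O(\Pi_X|X|B^{\tau_i})$ time.*

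**Proof.** We use induction on $i$. A branch of order $0$ is a path. Then $h_X$ has at most $|X|+1$ finite entries, and direct evaluation suffices.

Let $i\ge1$ and $w=\lceil B^{\tau_{i-1}/\gamma}\rceil$, so that $\sqrt B\le w\le B$. Call $a$ *narrow* if it is infinite outside an interval $J\subseteq\{0,\dots,B\}$ of at most $w$ points. We show, by induction on $|X|$, that a narrow table can be processed in at most $C\,\Pi_X|X|B^{\tau_{i-1}}$ steps, where $C$ depends only on $q$, $i$ and the convolution algorithm.

Let $X$ be the branch of $u$. For each slope $c$ of $L_u$, put $a_c(j)=a(j)-cj$ and compute
$$b_c=a_c\oplus h_{T_u}.$$
By Proposition 3.1(iii), this can be done by convolving with the $h$-tables of the atoms at $u$ in succession. We use the following order.

1. If $u$ has children, begin with a child branch of largest order. Since $a_c$ is narrow, the inner induction applies.
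2. All other child branches have order at most $i-1$, so the outer induction applies to them.
3. The node $u$ requires only a shift and the addition of a constant.

Now consider an index $t$. If $t-J$ lies in a segment on which $L_u(x)=F+cx$, then Proposition 3.1(ii) gives
$$(a\oplus h_X)(t)=\min_{j\in J}\{a(j)+F+c(t-j)+h_{T_u}(t-j)\}=F+ct+b_c(t).$$
If $t-J$ lies in an infinite segment, or if $t<\min J$, the value is $\infty$.

Every remaining $t$ belongs to $J+b$, where $b$ is $0$ or the first point of a segment other than the first. There are at most $q$ such intervals. On $J+b$, the required values depend only on the entries of $a$ in $J$ and on the stored entries $h_X(x)$ with $|x-b|<w$. They are found by one convolution of length $O(w)$, in $O(w^\gamma)=O(B^{\tau_{i-1}})$ time.

For $C$ large enough, the total time is at most
$$\kappa_u\,C\,B^{\tau_{i-1}}\Big(1+\sum_Y\Pi_Y|Y|\Big)\le C\,\Pi_X|X|B^{\tau_{i-1}},$$
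where $Y$ ranges over the child branches of $u$. Here we used $\kappa_u\Pi_Y\le\Pi_X$ and $|X|=1+\sum_Y|Y|$. This completes the inner induction.

An arbitrary table is the pointwise minimum of $O(B/w)$ narrow tables. Since $(B/w)B^{\tau_{i-1}}\le B^{\tau_i}$, the proposition follows. $\square$

**Theorem 5.2.** *Under the assumptions of this section, for fixed $q$ and $d$, LATNEP can be solved deterministically in*
$$O\big(\Pi\,n\min\{n,H\log2n\}\,B^{2-2^{-d}}\big)$$
*time and $O(nB)$ space. If the instance is polynomially bounded, $\Pi=B^{O(1)}$, and $\gamma$ is admissible, then the same time bound holds with the exponent $\tau_d+\varepsilon$ for every $\varepsilon>0$, using randomization if the convolution algorithm does.*

**Proof.** Compute and store all tables by Proposition 3.1. After a reversal, every convolution in a merge has the form $a\oplus h_X$ for one of the two bundles $X$. Evaluate it by applying the atoms of $X$ successively, using Proposition 5.1 for the branches. A merge producing $Z$ then takes $O(\Pi|Z|B^{\tau_d})$ time.

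Since the merges at each node are balanced, each node belongs to $O(\min\{n,H\log2n\})$ merged bundles. Summing gives the time bound. The recursion has depth $O(n)$ and needs $O(1)$ tables per level. A plan is recovered from the stored tables in $O(nB)$ time.

For the first claim use direct convolution, which has $\gamma=2$ for real entries. For the second, all slopes can be taken to be integers of absolute value $B^{O(1)}$. All finite intermediate entries are then polynomially bounded in $w\ge\sqrt B$. The factor $B^\varepsilon$ covers repetitions. $\square$

For fixed charge cable costs $\Pi\le2^H$. On trees of height $2$, $3$ and $4$ the deterministic running times are thus $O(nB^{3/2}\log n)$, $O(nB^{7/4}\log n)$ and $O(nB^{15/8}\log n)$. For step-function cable costs $\Pi=1$, and the time is $O(n^2B^{2-2^{-d}})$ at any height.

## 6. A reduction from convolution

For $1\le i\le k$, let $a_i$ and $b_i$ be integer arrays indexed by $0,\dots,N-1$, and let $c_i$ be an integer array indexed by $0,\dots,2N-2$. The *batched convolution problem* asks for
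$$\min_i\ \min_{x,y}\ \{a_i(x)+b_i(y)+c_i(x+y)\}.\tag{2}$$
Enumeration takes $O(kN^2)$ time. For $k=1$, testing the sign of (2) is the verification version of $(\min,+)$-convolution studied in [7].

**Theorem 6.1.** *Let $N=\pi\sigma$, where $\sigma$ is a power of two and $\pi$ is an integer with $k\ge\pi\ge\log_2 2\sigma$. In $O(kN)$ time one can construct an instance of LATNEP with optimal value (2), constant-time access to its costs, and*
$$B=O(N),\qquad n=\Theta(k\log2\sigma),\qquad Q=O(k\pi),\qquad R=O(k\sigma).$$

**Proof.** Put $\rho=8\sigma$ and $B=(2\pi+1)\rho$. Let $W$ be twice the largest absolute value in the arrays.

Unless stated otherwise, edges cost nothing, and a node has demand $0$, cost $0$ at load $0$, and cost $\infty$ at positive loads. An *optional leaf* of demand $\Delta>0$ has node cost $0$ up to load $\Delta$ and $\infty$ above it. It can serve itself, but no other positive demand.

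*Chains.* A chain is a path $z_0,\dots,z_{m-1}$, where $2^m=4\sigma$, attached to the rest of the tree by an edge at $z_{m-1}$. Node $z_j$ has an optional leaf of demand $2^j$. The edge leaving $z_j$ towards the attachment costs $W(2^{j+1}\ell-4^j)$ at loads $\ell\ge2^j$, and $0$ at smaller loads.

A chain can export any amount $y\in\{0,\dots,4\sigma-1\}$. The $j$th edge then carries $y_j=y\bmod2^{j+1}$ and costs $W(y_j^2-y_{j-1}^2)$, where $y_{-1}=0$. Exporting $y$ therefore costs $Wy^2$.

*The tree.* Take a path
$$s,\ u_1,v_1,w_1,\ u_2,v_2,w_2,\ \dots,\ u_k,v_k,w_k,\ s',$$
and attach the root to $s$. Each of $s,s'$ has demand $\rho$ and has $\pi-1$ optional leaves of demand $\rho$. Attach a node $t_i$ to $v_i$, and attach one chain to each of $u_i,w_i,t_i$. These four nodes and three chains form *unit $i$*.

The path edges not inside a unit are *links*. A link costs $0$ at multiples of $\rho$ and $\infty$ elsewhere. Node $t_i$ costs $0$ at load $0$ and at loads congruent to $-1$ modulo $\rho$, and $\infty$ elsewhere.

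Edge $u_iv_i$ costs $0$ at multiples of $\rho$. For $0\le x_1<\pi$ and $0\le x_0<\sigma$, it costs
$$a_i(\sigma x_1+x_0)-W(2\sigma+x_0)^2\quad\text{at load }\rho(x_1+1)+2\sigma+x_0.\tag{3}$$
Edge $w_iv_i$ is defined in the same way from $b_i$. Edge $v_it_i$ costs $0$ at load $0$. For $0\le j\le2\pi-2$ and $0\le z\le2\sigma-2$, it costs
$$c_i(\sigma j+z)-W(4\sigma-1-z)^2\quad\text{at load }\rho(j+2)+4\sigma+z.\tag{4}$$
All other loads on these three edges cost $\infty$.

Second differences of the arrays are at most $2W$. Hence (3) is concave in $x_0$ and (4) is concave in $z$. Each unit and each link therefore has $O(\pi+\log2\sigma)$ pieces. Each unit has demand $O(\sigma)$, and the two ends have demand $O(\pi\sigma)$. The size bounds follow.

*Plans of finite cost.* Call $t_i$ active if its load is positive. Some $t_i$ is active, because the demand of $s$ must be served. The chain at any $t_j$ has demand below $4\sigma$, so by (4) it cannot send positive load across $t_jv_j$.

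Let $t_i$ be active. Its load is at least $\rho-1$, so edge $v_it_i$ has positive load. By (4), this load has residue at least $4\sigma$ modulo $\rho$. It is the sum of the loads on $u_iv_i$ and $w_iv_i$, whose residues are $0$ or lie in $[2\sigma,3\sigma)$. Both residues are therefore nonzero, so both loads have the form (3) and exceed $\rho$.

It follows that both links next to unit $i$ carry positive load towards it. Any other unit can contribute at most $2(4\sigma-1)<\rho$ to this flow, while link loads are multiples of $\rho$. Proceeding outwards, we see that every other unit contributes nothing and that the region of $t_i$ contains both $s$ and $s'$. Thus $t_i$ is the only active node, and all other units cost $0$.

Write the two loads in (3) in terms of $x=\sigma x_1+x_0$ and $y=\sigma y_1+y_0$. The chains at $u_i$ and $w_i$ must export $2\sigma+x_0$ and $2\sigma+y_0$. In (4) we have $j=x_1+y_1$ and $z=x_0+y_0$, so the chain at $t_i$ must export $4\sigma-1-z$. The three chain costs cancel the three quadratic terms. The plan therefore costs $a_i(x)+b_i(y)+c_i(x+y)$.

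Conversely, given $i,x,y$, let the ends export $\rho(x_1+1)$ and $\rho(y_1+1)$, and let the chains of unit $i$ export the amounts just listed. The load of $t_i$ is $\rho(x_1+y_1+3)-1\le B$, and the plan has the same cost. $\square$

On these instances $B^{3/2}\sqrt{QR}=O(kN^2)$. An $O(B^c\sqrt{QR})$ algorithm for LATNEP with $c\ge1$ would evaluate (2) in $O(kN^{c+1/2})$ time. So the exponent $3/2$ in Theorem 4.1 can be lowered only by a method that beats quadratic time per triple in (2).

The theorem also explains why Section 4 needs both small demands and few pieces. With $\sigma=1$, all demands are at most $8$. With $\pi=\log_2 2\sigma$, we have $Q=O(n)$. An $O(nB^c)$ algorithm with $c\ge1$ under either restriction alone would evaluate (2) in $O(kN^c\log N)$ time.

## 7. Concluding remarks

Theorem 4.1 retains the generality and the worst-case time of [9] while using less working storage. For the usual cost structures, with concave concentrator costs or a bounded number of types, it saves a factor of order $\sqrt{B/\bar r}$. This is roughly the square root of the number of average nodes that one concentrator can serve. Theorem 5.2 shows that the left-to-right and bottom-to-top methods can be combined correctly in the presence of existing capacities, with a gain on trees of bounded height. We have not tested either algorithm computationally.

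The reduction in Section 6 uses general concave pieces and infinite costs, so it does not settle the complexity of fixed charge costs. It remains open whether these admit a running time $n^{O(1)}B^c$ on all trees and for all demands, with $c$ below the best convolution exponent.
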